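\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cov}{\mathfrak{C}}
\newcommand{\pib}{\pi_{\mathsf{b}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Offline Policy Improvement for Arbitrary Reward Classes\\
using Pairwise Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to universal constants and for every class of advantage
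functions, how many logged samples are needed to improve safely on the behavior
policy of a contextual bandit. At confidence $1-\delta$, the answer is the
smallest $n$ for which $\E\, e^{n\ip{g}{g'}}\ge 1/\delta$ under every prior on
the class, where $g,g'$ are independent draws. No convexity is assumed and no
logarithm is lost. The bound is attained by an explicit family of rules, and
this family matches the $\chi^2$-regularized gain of any other rule on all
instances at once, up to constants. Pessimism with norm-ball confidence sets can
need $\sqrt d$ times more data. The same argument shows that the second moment
method is tight, up to a constant factor in the sample size, for every Gaussian
detection problem and every detection problem with bounded likelihood ratios.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a learner receives data logged by a
behavior policy and is asked for a better policy. The prevailing approach is
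pessimism: rank policies by a lower confidence bound on their
value~\cite{jin,rashidinejad,xie}. For linear contextual bandits, Li, Ma and
Srebro~\cite{lms} showed that the shape of the confidence set matters, and that
the $\ell_\infty$ ball is the best of the $\ell_p$ balls. They left several
questions open. What is the right complexity measure, given that theirs changes
when the features are rotated? Can optimality be established instance by
instance? What should be done for general function classes?

Di, Zhao, Ji and Gu~\cite{dem} recently characterized the minimax suboptimality
of every \emph{convex} reward class, up to doubly logarithmic factors. They also
showed that their measure can fail without convexity. Many natural classes are
not convex, including sparse rewards, low-rank rewards, and the rewards for
which some well-covered policy beats the logged one. We take up the questions
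of~\cite{lms} for arbitrary classes, measuring a rule by its improvement over
the behavior policy:
\begin{center}
\emph{How much logged data does it take to beat the behavior policy, and which
rule achieves this?}
\end{center}
Following Thomas et al.~\cite{thomas}, a rule may keep the behavior policy, but
it may return a worse one only with probability $\delta$. We ask it to return a
strictly better one, with probability $1-\delta$, whenever the advantage
function lies in a given class $\cF$. We prove that the sample complexity of
this task is, within universal constant factors,
\begin{equation}\label{eq:answer}
N(\cF,\delta)=\inf\Big\{t>0:\ \min_{\nu\in\Delta(\cF)}\
\E_{g,g'\sim\nu}\, e^{t\ip{g}{g'}}\ge 1/\delta\Big\}.
\end{equation}
Here $\ip{g}{g'}$, the \emph{overlap}, is the inner product under the data
distribution. The lower bound is the classical second moment
method~\cite{ingster}. The new part is the upper bound, which says that this
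method never loses more than a constant factor.

\subsection*{Roadmap}
Section~\ref{sec:rule} introduces a family of rules indexed by a prior $\nu$,
which we call Policy Averaging with Interacting Replicas (PAIR). Unlike a
posterior, PAIR places weights on pairs of hypotheses. One inequality
(Theorem~\ref{thm:main}) bounds its improvement on every instance by an explicit
function of overlaps. The usual pessimistic guarantee for a finite policy class
follows from it by Cauchy--Schwarz.

Section~\ref{sec:opt} shows that this inequality cannot be improved beyond
constants, either for a class or instance by instance. It then separates PAIR
from norm-ball pessimism, draws the consequence for hypothesis testing, and
explains what remains open about suboptimality.

\medskip\noindent The main results are as follows.
\begin{itemize}
\item For every class $\cF$, safe improvement needs $\Theta(N(\cF,\delta))$
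samples (Theorem~\ref{thm:safe}). The upper bound extends to Markov decision
processes (MDPs) without Bellman completeness (Corollary~\ref{cor:mdp}).
\item For any learning rule, there is a prior for which PAIR, given $40$ times
the data, guarantees a tenth of that rule's regularized gain at every advantage
function (Theorem~\ref{thm:frontier}). Norm-ball pessimism can lose a factor
$\sqrt d$ in sample size (Theorem~\ref{thm:sep}).
\item Overlaps determine the minimax error exponent for testing a simple null
against an arbitrary alternative, up to constants, in the Gaussian model and
under bounded likelihood ratios (Theorem~\ref{thm:testing}).
\end{itemize}

\section{Problem setup}\label{sec:setup}

The state space $\mathcal S$ and action space $\mathcal A$ are finite, and their
sizes play no role in the general bounds. The state distribution $\rho$ and the
behavior policy $\pib$ are known and have full support. Put
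$\mu(s,a)=\rho(s)\pib(a|s)$. The data are i.i.d.\ triples $(s_i,a_i,r_i)$ with
$(s_i,a_i)\sim\mu$. An \emph{instance} $\cQ$ assigns to each pair $(s,a)$ a
reward distribution on $[-1,1]$, with mean $r(s,a)$. Its \emph{advantage
function} is
\[
f(s,a)=r(s,a)-\E_{a'\sim\pib(\cdot|s)}\,r(s,a').
\]
We consider instances with $|f|\le1$, which is automatic for rewards in $[0,1]$.

Let $\cH$ be the space of functions $g$ with $\E_{a\sim\pib(\cdot|s)}g(s,a)=0$
for all $s$, with inner product $\ip{g}{g'}=\E_\mu[gg']$ and norm $\|\cdot\|$.
Let $\cB=\{g\in\cH:\|g\|_\infty\le1\}$. A \emph{class} is any nonempty closed
set $\cF\subseteq\cB$.

Policies may be randomized, and $V(\pi)=\E_{s\sim\rho,a\sim\pi}\,r(s,a)$. With
$w_\pi=\pi/\pib-1\in\cH$, the improvement and the coverage cost of $\pi$ are
\[
V(\pi)-V(\pib)=\ip{w_\pi}{f},\qquad \cov(\pi)=\|w_\pi\|.
\]
Thus $\cov(\pi)^2$ is the average $\chi^2$ divergence of $\pi$ from $\pib$, a
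centered version of the squared $\ell_2$ complexity in~\cite{lms}. Every
$v\in\cB$ defines a policy $\pi_v=(1+v)\pib$.

\begin{definition}\label{def:safe}
A (possibly randomized) rule $\hpi$ is \emph{$\delta$-safe} if
$\Prob[V(\hpi)<V(\pib)]\le\delta$ on every instance. It \emph{improves on $\cF$}
if $\Prob[V(\hpi)>V(\pib)]\ge1-\delta$ on every instance with $f\in\cF$. The
smallest sample size for which one rule has both properties is
$n^\star(\cF,\delta)$.
\end{definition}

To measure the size of the improvement we use the regularized gain
\[
J_\lambda(\pi)=V(\pi)-V(\pib)-\lambda\,\cov(\pi)^2 ,
\]
a standard way to charge a policy for leaving the data~\cite{huang}.

\paragraph{Notation.}
For a nonempty compact set $\cF$ in a Euclidean space, $\Delta(\cF)$ is the set
of probability measures on $\cF$. The \emph{overlap exponent} of $\cF$ is
\[
\Gamma_t(\cF)=\min_{\nu\in\Delta(\cF)}\ \log\E_{g,g'\sim\nu}\,e^{t\ip{g}{g'}},
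\qquad t\ge0,
\]
with $g,g'$ independent. It is continuous in $t$. Since
$\E\ip{g}{g'}=\|\E g\|^2\ge0$, Jensen's inequality gives
\begin{equation}\label{eq:super}
\Gamma_{ct}\ge c\,\Gamma_t\ge0\qquad\text{for }c\ge1.
\end{equation}
Given a prior $\nu$, the symbols $\int$ and $\iint$ denote integration over
$g\sim\nu$ and over $(g,g')\sim\nu\otimes\nu$. For $f\in\cB$, we write $\cQ_f$
for the instance whose rewards take the values $\pm1$ and have mean $f$.

\section{Offline learning with pairs of hypotheses}\label{sec:rule}

The analysis uses only two moments of the data. We isolate them, so that it
applies in any finite-dimensional inner product space $\cH$.

\begin{definition}\label{def:probe}
A random vector $X\in\cH$ is a \emph{probe of $f$} if $\E X=f$ and
$\E\ip{g}{X}^2\le\|g\|^2$ for all $g\in\cH$.
\end{definition}

\noindent The definition forces $\|f\|\le1$. In a contextual bandit, let
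$X_i\in\cH$ be the vector with $\ip{g}{X_i}=r_i\,g(s_i,a_i)$ for all $g\in\cH$.
The $X_i$ are i.i.d.\ probes of the advantage function.

\subsection{Building policies by weighting pairs}

Fix a prior $\nu$ on the unit ball of $\cH$, a sample size $n$, and $\tau=1/20$.
Define the kernels
\begin{align*}
k(g,g')&=1+\tau\ip{g}{g'},\\
\kappa_i(g,g')&=1+\tau\ip{g+g'}{X_i}+2\tau^2\ip{g}{X_i}\ip{g'}{X_i}
+\tfrac{\tau}{2}\ip{g}{g'}.
\end{align*}
To first order, $\kappa_i$ is the product of tempered likelihoods for $g$ and
$g'$. Its remaining terms keep the total weight from collapsing on an unlucky
sample. Each pair starts with weight $k^n$, and each observation replaces one
factor $k$ by a factor $\kappa_i$. PAIR averages the resulting weighted means:
\begin{equation}\label{eq:pair}
Z_j=\iint k^{n-j}\prod_{i\le j}\kappa_i,\qquad
v_j=\frac1{Z_{j-1}}\iint g\;k^{n-j}\prod_{i<j}\kappa_i,\qquad
\bar v=\frac1n\sum_{j=1}^n v_j .
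\end{equation}
We show in Appendix~\ref{app:prelim} that $Z_j>0$. In a bandit with $\nu$
supported on $\cB$, we also show that $\bar v$ lies in the convex hull of
$\{0\}\cup\operatorname{supp}\nu$, so that $\pi_{\bar v}$ is a policy.

The performance of PAIR at $f$ is governed by the \emph{score}
\begin{equation}\label{eq:score}
\gamma_{n,\nu}(f)=\log\int k(f,g)^n-\frac12\log\iint k(g,g')^n .
\end{equation}
It is large when $f$ overlaps a draw from $\nu$ more than two draws overlap each
other. The first lemma is the heart of the paper. It bounds the \emph{inverse}
of the final weight, and so shows that the weight is large with high probability
rather than merely on average.

\begin{lemma}\label{lem:inverse}
If $X_1,\dots,X_n$ are i.i.d.\ probes of $f$, then
$\E[Z_0/Z_n]\le e^{-2\gamma_{n,\nu}(f)}$.
\end{lemma}

\noindent The second says that the weight can grow only when $v_j$ correlates
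with $f$.

\begin{lemma}\label{lem:forward}
Under the same hypothesis, for $1\le j\le n$,
\[
\E[Z_j\mid X_1,\dots,X_{j-1}]\le
Z_{j-1}\exp\Big(2\tau\big(\ip{v_j}{f}-\tfrac15\|v_j\|^2\big)\Big).
\]
\end{lemma}

\noindent Together they give the guarantee for PAIR. Appendix~\ref{app:rule}
contains the proofs for this section.

\begin{theorem}\label{thm:main}
For every prior $\nu$ on the unit ball and all i.i.d.\ probes of $f$,
\[
\E\exp\Big(-\frac n{20}\big(\ip{\bar v}{f}-\tfrac15\|\bar v\|^2\big)\Big)
\le e^{-\gamma_{n,\nu}(f)} .
\]
In particular, for $\nu\in\Delta(\cB)$ and any bandit instance, with probability
at least $1-\delta$,
\[
V(\pi_{\bar v})-V(\pib)\ \ge\ \tfrac15\cov(\pi_{\bar v})^2
+\frac{20}{n}\big(\gamma_{n,\nu}(f)-\log(1/\delta)\big).
\]
\end{theorem}

The theorem does not assume that $f$ lies in the support of $\nu$. It involves
no dimension, covering number or concentrability coefficient. Because the score
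depends only on inner products, it is unchanged by rotations.

\subsection{Choosing the prior and certifying the output}

For a class $\cF$, we take the prior whose draws overlap least. When $\cF$ is
finite, finding it is a convex quadratic program over the simplex.

\begin{lemma}\label{lem:prior}
Let $\cF$ be a nonempty closed subset of the unit ball, let $n\ge2$, and let
$\nu$ minimize $\iint k^n$ over $\Delta(\cF)$. Then
$\gamma_{n,\nu}(f)\ge\frac12\Gamma_{n/50}(\cF)$ for every $f\in\cF$.
\end{lemma}

To make the rule safe, we test its output on $n$ further samples, as
in~\cite{thomas}. With Catoni's function $\psi(x)=1+x+x^2/2$ \cite{catoni}, let
\[
T=e^{-n\tau^2\|\bar v\|^2/2}\prod_{i=n+1}^{2n}\psi\big(\tau\ip{\bar v}{X_i}\big).
\]
\emph{Certified PAIR} returns $\pi_{\bar v}$ if $T\ge1/\delta$, and $\pib$
otherwise.

\begin{proposition}\label{prop:cert}
For i.i.d.\ probes $X_1,\dots,X_{2n}$ of $f$ and $\delta\in(0,1)$,
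\[
\Prob\big[T\ge\tfrac1\delta,\ \ip{\bar v}{f}\le0\big]\le\delta,\qquad
\Prob\big[T\ge\tfrac1\delta,\ \ip{\bar v}{f}>0\big]\ge
1-\tfrac2\delta\,e^{-\gamma_{n,\nu}(f)} .
\]
\end{proposition}

\subsection{Connections to earlier learning rules}

\paragraph{Connection to pessimism.}
Let $\Pi$ be a finite set of policies, and choose $\eta>0$ so that
$g_\pi=\eta w_\pi\in\cB$ for all $\pi\in\Pi$. Give $g_\pi$ prior mass
proportional to $k(g_\pi,g_\pi)^{-n/2}$. Apply the Cauchy--Schwarz inequality
$k(g,g')^2\le k(g,g)k(g',g')$ to the second term of~\eqref{eq:score}, and keep
one summand of the first. Using $y-y^2\le\log(1+y)\le y$ for $|y|\le\frac12$, we
get
\[
\gamma_{n,\nu}(f)\ge n\tau\eta\big(V(\pi)-V(\pib)-\eta\,\cov(\pi)^2\big)
-\log|\Pi|\qquad\text{for all }\pi\in\Pi.
\]
The policy $\hpi=(1+\bar v/\eta)\pib$ is a mixture of $\Pi\cup\{\pib\}$. By
Theorem~\ref{thm:main}, with probability at least $1-\delta$,
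\[
V(\pi)-V(\hpi)\le\eta\,\cov(\pi)^2+\frac{20\log(|\Pi|/\delta)}{\eta n}
\qquad\text{for all }\pi\in\Pi .
\]
This is the familiar form of a pessimistic guarantee, in which only the coverage
of the comparator appears~\cite{swaminathan,xie}. The Cauchy--Schwarz step
treats every pair of policies as if they were parallel. Theorem~\ref{thm:main}
keeps the angles between them.

\paragraph{Connection to exponential weights.}
Averaging sequential predictions, as in~\eqref{eq:pair}, is the progressive
mixture device~\cite{yangbarron}. Its usual analysis bounds the total weight
from below by the weight near the truth. That bound is informative only once the
truth can be approximately located. Lemma~\ref{lem:inverse} also counts the many
hypotheses that correlate only weakly with the truth.

\section{Can another rule do better?}\label{sec:opt}

\subsection{The sample complexity of every class}

\begin{theorem}\label{thm:safe}
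For every $\rho$ and $\pib$, every class $\cF$, and every $\delta\in(0,1/10]$,
\[
\tfrac12\,N(\cF,\delta)\ \le\ n^\star(\cF,\delta)\ \le\ 601\,N(\cF,\delta).
\]
The upper bound is attained by certified PAIR with the prior of
Lemma~\ref{lem:prior}.
\end{theorem}

\noindent Appendix~\ref{app:safe} gives the proof. We have not optimized the
constants. One consequence is that two classes with the same Gram matrix have
the same sample complexity up to constants, whatever their state spaces, action
spaces and behavior policies.

\paragraph{Example: linear rewards with $\ell_q$ coverage.}
Let $\phi_1,\dots,\phi_d$ be orthonormal in $\cH$ and $f=\sum_l\theta_l\phi_l$.
As in~\cite{lms}, measure coverage by the $\ell_q$ norm of the mean feature
$\E_\pi\phi$, and let $1/p+1/q=1$ with $2\le p<\infty$. Suppose some policy with
$\|\E_\pi\phi\|_q\le\Lambda$ improves on $\pib$ by $\varepsilon$. Then
$\|\theta\|_p\ge\varepsilon/\Lambda$, and we let $\cF$ be the nonconvex class
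defined by this inequality.

Take any prior on $\cF$, put $x=\sqrt t\,\theta$, and choose an even $m$ with
$m\le p\le m+2$. Since $|y|^p\le y^m+y^{m+2}$,
\[
\E e^{x^\top x'}=\sum_{u\ge0}\frac{\|\E x^{\otimes u}\|_2^2}{u!}
\ge\sum_{l=1}^d\frac{(\E x_l^m)^2+(\E x_l^{m+2})^2}{(m+2)!}
\ge\frac{(\E\|x\|_p^p)^2}{2d\,(m+2)!}
\ge\frac{(t\varepsilon^2/\Lambda^2)^p}{2d\,(m+2)!}.
\]
Hence $n^\star(\cF,1/10)\lesssim p\,d^{1/p}\Lambda^2/\varepsilon^2$. The
suboptimality bounds of~\cite{lms} fall below $\varepsilon$ only at
$n\gtrsim d^{2/p}\Lambda^2/\varepsilon^2$. The smaller exponent is the one known
from Gaussian detection in $\ell_p$ norm~\cite{ingster}.

\paragraph{Extension to MDPs.}
Consider finite MDPs with horizon $H$ and total reward in $[-1,1]$. The data are
trajectories of a known Markov policy $\pib$ with full support and known state
occupancies. Let $\cH$ consist of sequences $g=(g_h)_{h\le H}$ of functions on
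the reachable state-action pairs, each centered under $\pib$, with
$\ip{g}{g'}=\sum_h\E_{\pib}[g_hg'_h]$.

\begin{corollary}\label{cor:mdp}
Let $\cF$ be a nonempty closed subset of the unit ball of $\cH$, and let
$\delta\le1/10$. There is a $\delta$-safe rule, using at most
$601\,N(\cF,\delta)$ trajectories and returning a mixture of policies, that
strictly improves on $\pib$ with probability at least $1-\delta$ whenever the
advantage function of $\pib$ lies in $\cF$.
\end{corollary}

\noindent Only one advantage function has to be realizable. See
Appendix~\ref{app:mdp} for the proof.

\subsection{Instance-by-instance optimality of PAIR}

No single offline rule is best on all instances~\cite{xiao}. One can instead ask
which instance-dependent guarantees are attainable. Define the \emph{guarantee}
$G_{\hpi}(f)$ of a rule as the infimum of $\E J_\lambda(\hpi)$ over instances
with advantage function $f$. Up to constants, the best attainable guarantees are
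exactly the scores~\eqref{eq:score}, divided by $\lambda n$.

\begin{theorem}\label{thm:frontier}
Let $\lambda\ge1/5$ and $n\ge2$.
\begin{enumerate}
\item[(a)] For every $\nu\in\Delta(\cB)$, the $n$-sample rule
$\hpi=\pi_{\bar v/(5\lambda)}$ satisfies
$G_{\hpi}(f)\ge 4\gamma_{n,\nu}(f)/(\lambda n)$ for all $f\in\cB$.
\item[(b)] For every $n$-sample rule $\hpi$ there is $\nu\in\Delta(\cB)$ such
that $G_{\hpi}(f)\le\gamma_{40n,\nu}(f)/(\lambda n)$ for all $f\in\cB$.
\item[(c)] For every class $\cF$, with the supremum taken over $n$-sample rules,
\[
\frac{2\,\Gamma_{n/50}(\cF)}{\lambda n}\ \le\
\sup_{\hpi}\inf_{f\in\cF}G_{\hpi}(f)\ \le\ \frac{\Gamma_{2n}(\cF)}{2\lambda n}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:frontier}. Given any rule $\hpi$,
run PAIR with the prior from (b) and $40n$ samples. By (a), it guarantees
$G_{\hpi}(f)/10$ at every $f$ simultaneously. In particular, if some rule adapts
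to a collection of classes, then so does a member of the PAIR family.

Pessimism with a norm-ball confidence set does not share the optimality in
Theorem~\ref{thm:safe}, whichever norm is used.

\begin{theorem}[Informal]\label{thm:sep}
There is a class of $d$-dimensional linear contextual bandits, with two actions
and a uniform behavior policy, on which the best policy improves by
$\varepsilon$ and $n^\star\asymp\sqrt d/\varepsilon^2$. On this class, every
pessimistic rule built on a valid, reward-independent norm ball around the least
squares estimate needs $\Omega(d/\varepsilon^2)$ samples to improve.
\end{theorem}

\noindent This covers the $\ell_p$ sets of~\cite{lms} in every basis and at
every valid radius. Appendix~\ref{app:sep} has the formal statement and proof.
Some restriction on the confidence set is needed, because a set tuned on the
rewards can simply record the outcome of our certification step.

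\subsection{Comparisons with earlier lower bounds}

\paragraph{The second moment method.}
To show that a detection problem is hard, one picks a prior on the alternative
and bounds the second moment of the likelihood
ratio~\cite{ingster,maze,combinatorial}. Rare pairs can dominate this moment, so
one often conditions the prior~\cite{perry} or truncates the
data~\cite{community}. A matching test is then designed for the problem at hand.
The next theorem shows that, up to constants, truncating the data is never
needed, and that one construction always supplies the test.

\begin{theorem}\label{thm:testing}
Let $\mathsf R$ be the infimum over tests of the type I error plus the
worst-case type II error.
\begin{enumerate}
\item[(a)] Observe $Y\sim\mathcal N(\theta,I_d/t)$ and test $\theta=0$ against
$\theta\in\cF$, for a nonempty compact $\cF\subset\R^d$. Then
\[
\tfrac14e^{-\Gamma_t(\cF)}\le\mathsf R\le2e^{-\Gamma_{t/100}(\cF)/2}.
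\]
\item[(b)] Let $P_0$ have full support on a finite set, and let $\mathcal P$ be a
nonempty closed set of distributions with $P\le BP_0$. Test $P_0$ against
$\mathcal P$ from $n\ge2$ i.i.d.\ samples. With
$\cF=\{P/P_0-1:P\in\mathcal P\}\subset L_2(P_0)$,
\[
\tfrac14e^{-\Gamma_n(\cF)}\le\mathsf R\le2e^{-\Gamma_{n/(50B)}(\cF)/2}.
\]
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:testing}. The lower bounds are
classical. To our knowledge, the upper bounds were previously known only for
particular families of alternatives.

\paragraph{Bounds on suboptimality.}
The lower bounds of~\cite{lms} hold for a worst-case feature map. Gaussian width
gives the fixed-design rate for unconstrained linear rewards and any action
set~\cite{chandak}. The decision-entropy modulus of~\cite{dem} treats every
compact convex class. These results concern distance to the optimal policy, and
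ours concern distance from the behavior policy, so neither implies the other.
For our criterion, the characterization needs no convexity and loses no
logarithms.

\subsection{What does the overlap miss?}

We do not characterize minimax suboptimality for nonconvex classes. Also, a safe
improvement may be small. Theorem~\ref{thm:frontier} determines its size when
coverage is penalized, but without the penalty we determine it only up to a
square. Let $U_n$ be the largest value of $\E V(\hpi)-V(\pib)$ that an
$n$-sample rule can guarantee over $\cF$. If $\pib\ge\mu_0$ everywhere and
$n\ge2$, then Appendix~\ref{app:frontier} gives
\begin{equation}\label{eq:unreg}
\frac{10\,\Gamma_{n/50}(\cF)}{n}\ \le\ U_n\ \le\
\sqrt{\frac{2\,\Gamma_{2n}(\cF)}{\mu_0 n}} .
\end{equation}

\section{Conclusion}

For an arbitrary class of advantage functions, pairwise overlaps determine when
safe improvement becomes possible and how much regularized gain can be
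guaranteed. The PAIR family attains both limits, and it matches every attainable
instance-dependent guarantee up to constants. Three problems remain.
\begin{itemize}
\item \emph{Suboptimality without convexity.} This calls for comparing two
mixtures, whereas our argument compares one mixture with a fixed null.
\item \emph{Unknown state distribution.} PAIR uses the population inner product.
We do not know the price of estimating it.
\item \emph{Computation.} Given the Gram matrix and the function values, PAIR
with $M$ atoms finds its mixture weights in $O(nM^2)$ arithmetic operations.
Efficient versions for exponentially large classes are open.
\end{itemize}

\appendix

\section{Further related work}

Improvement over a baseline has been pursued through held-out
tests~\cite{thomas}, by reverting to the baseline where data are
scarce~\cite{laroche}, and through relative pessimism~\cite{cheng}. These works
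give sufficient conditions for particular algorithms. The square-root saving in
Theorem~\ref{thm:sep} has precedents in weak learning~\cite{gks},
detection~\cite{ingster} and estimation of the optimal value~\cite{kong}. Our
contribution is the characterization for all classes.

The closest analogue of Theorem~\ref{thm:testing} that we know is in
combinatorics. There, a fractional moment calculation locates the threshold of
every monotone property up to a logarithm~\cite{fknp}, and Mossel et
al.~\cite{mnsz} give a statistical proof of the key lemma. Our proof is
different. Lemma~\ref{lem:inverse} was suggested by the sub-mean-value property
of $\log|\Phi|$ for analytic $\Phi$ and by reverse
hypercontractivity~\cite{borell}, although it uses neither. The optimality
condition in Lemma~\ref{lem:prior} is the usual one for equilibrium measures in
potential theory.

\section{Proofs for Section~\ref{sec:rule}}\label{app:rule}

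\subsection{Positive kernels}\label{app:prelim}

Call $W$ a \emph{positive kernel} if it is a finite sum
$W(g,g')=\sum_lh_l(g)h_l(g')$ with each $h_l$ continuous. Sums and products of
positive kernels are positive kernels. Such a $W$ defines a semi-inner product
on continuous functions,
\[
[a,b]_W=\iint a(g)\,b(g')\,W=\sum_l\Big(\int ah_l\Big)\Big(\int bh_l\Big),
\]
with seminorm $\|\cdot\|_W$. Set
\[
c_W=\iint W,\qquad b_W=\iint g\,W,\qquad
Q_W=\iint\ip{g}{g'}W=\sum_l\Big\|\int g\,h_l\Big\|^2 .
\]
Cauchy--Schwarz and Definition~\ref{def:probe} give, for fixed $W$ and any probe
$X$,
\begin{equation}\label{eq:facts}
\|b_W\|^2\le c_WQ_W,\qquad
\E\,\|\ip{\cdot}{X}\|_W^2=\sum_l\E\Big\langle\int g\,h_l,\,X\Big\rangle^2\le Q_W .
\end{equation}

Both $k-1$ and
\[
\kappa_i-\tfrac12=\tfrac12\big(1+2\tau\ip{g}{X_i}\big)\big(1+2\tau\ip{g'}{X_i}\big)
+\tfrac\tau2\ip{g}{g'}
\]
are positive kernels. Expanding the product in~\eqref{eq:pair} therefore shows
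$Z_j\ge2^{-j}$.

In a bandit with $\nu\in\Delta(\cB)$, we have $|\ip{g}{X_i}|\le1$, so $k$ and
$\kappa_i$ are also pointwise positive. For $W=k^{n-j}\prod_{i<j}\kappa_i$ we
have $Z_{j-1}=c_W+\tau Q_W\ge c_W$. Hence $v_j=b_W/Z_{j-1}$ lies in the convex
hull of $\{0\}\cup\operatorname{supp}\nu$, and so does $\bar v$.

\subsection{Proof of Lemma~\ref{lem:inverse}}

We first prove an inequality for one observation, and then apply it $n$ times.

\paragraph{Step 1: one observation.}
In a finite-dimensional semi-inner product space, let $a$ be fixed with
$\|a\|>0$, and let $\beta$ be random with $\E\|\beta\|^2\le\sigma^2$. We claim
that
\begin{equation}\label{eq:onestep}
\|a+\E\beta\|^2\cdot\E\frac1D\le1,\qquad\text{where }
D=\|a+\beta\|^2+\|\beta\|^2+10\sigma^2 .
\end{equation}
Put $A=\|a\|^2+10\sigma^2$ and $z=2\ip{a}{\beta}/A$. Expanding the square gives
$D\ge A(1+z)$. Also $D\ge A/2$, because $\|a\|^2\le2\|a+\beta\|^2+2\|\beta\|^2$.
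Consequently
\[
\frac AD\le\frac1{\max\{1+z,\,1/2\}}\le1-z+2z^2 .
\]
For $z\ge-1/2$, the last step follows from $1/(1+z)=1-z+z^2/(1+z)$. For
$z<-1/2$, the right side exceeds $2$.

Now $\E z^2\le4\|a\|^2\sigma^2/A^2\le4\sigma^2/A$. With $u=\E z-8\sigma^2/A$, we
obtain $0<\E[A/D]\le1-u$. On the other hand,
\[
0\le\|a+\E\beta\|^2\le\|a\|^2+A\,\E z+\sigma^2
=A\Big(1+\E z-\frac{9\sigma^2}A\Big)\le A(1+u).
\]
The product in~\eqref{eq:onestep} is thus at most $1-u^2\le1$.

\paragraph{Step 2: replacing $f$ by the data.}
For $0\le j\le n$, define
\[
M_j=\iint\big(k(f,g)\,k(f,g')\big)^{n-j}\prod_{i\le j}\kappa_i .
\]
Then $M_0=(\int k(f,g)^n)^2$ and $M_n=Z_n$. Since $k(f,g)\ge1-\tau$ and each
$\kappa_i-\frac12$ is a positive kernel,
$M_j\ge2^{-j}(\int k(f,g)^{n-j})^2>0$.

Fix $j\ge1$ and condition on $X_1,\dots,X_{j-1}$. The kernel
\[
W=\big(k(f,g)k(f,g')\big)^{n-j}\prod_{i<j}\kappa_i
\]
is then fixed and positive, and $\|1\|_W>0$ for the same reason. Let
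$\beta=\tau\ip{\cdot}{X_j}$ and $\sigma^2=\tau^2Q_W$. By~\eqref{eq:facts},
$\E\|\beta\|_W^2\le\sigma^2$. We have $1+\E\beta=k(f,\cdot)$ and, because
$\tau/2=10\tau^2$,
\[
\kappa_j=(1+\beta(g))(1+\beta(g'))+\beta(g)\beta(g')+10\tau^2\ip{g}{g'} .
\]
It follows that
\[
M_{j-1}=\|1+\E\beta\|_W^2,\qquad
M_j=\|1+\beta\|_W^2+\|\beta\|_W^2+10\sigma^2 .
\]
Step 1 with $a=1$ gives $\E[1/M_j\mid X_1,\dots,X_{j-1}]\le1/M_{j-1}$. Iterating,
$\E[Z_0/Z_n]\le Z_0/M_0=e^{-2\gamma_{n,\nu}(f)}$. \qed

\subsection{Proof of Lemma~\ref{lem:forward}}

Condition on $X_1,\dots,X_{j-1}$ and let $W=k^{n-j}\prod_{i<j}\kappa_i$. Then
$Z_{j-1}=c_W+\tau Q_W$ and $b_W=Z_{j-1}v_j$, while
\[
Z_j=c_W+2\tau\ip{b_W}{X_j}+2\tau^2\|\ip{\cdot}{X_j}\|_W^2+\tfrac\tau2Q_W .
\]
By~\eqref{eq:facts} and $2\tau^2+\tau/2=3\tau/5$,
\[
\E Z_j\le Z_{j-1}+2\tau\ip{b_W}{f}-\tfrac{2\tau}5Q_W .
\]
Also $\|b_W\|^2\le c_WQ_W\le Z_{j-1}Q_W$, so $Q_W\ge Z_{j-1}\|v_j\|^2$. Hence
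$\E Z_j\le Z_{j-1}\big(1+2\tau(\ip{v_j}{f}-\frac15\|v_j\|^2)\big)$, and
$1+x\le e^x$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $S=\sum_{j=1}^n(\ip{v_j}{f}-\frac15\|v_j\|^2)$. Each $v_j$ depends only on
$X_1,\dots,X_{j-1}$, so Lemma~\ref{lem:forward} gives
$\E[e^{-2\tau S}Z_n/Z_0]\le1$. By Cauchy--Schwarz and Lemma~\ref{lem:inverse},
\[
\E e^{-\tau S}\le\big(\E[e^{-2\tau S}Z_n/Z_0]\big)^{1/2}
\big(\E[Z_0/Z_n]\big)^{1/2}\le e^{-\gamma_{n,\nu}(f)} .
\]
Concavity gives $S\le n(\ip{\bar v}{f}-\frac15\|\bar v\|^2)$, which proves the
first claim. The second follows by Markov's inequality. \qed

\subsection{Proof of Lemma~\ref{lem:prior}}

A minimizer exists by weak compactness. Moving a small amount of mass to
$f\in\cF$ cannot lower $\iint k^n$, so $\int k(f,g)^n\ge\iint k^n$. Therefore
$\gamma_{n,\nu}(f)\ge\frac12\log\iint k^n$.

It remains to show $\iint k^n\ge\iint e^{t\ip{g}{g'}}$ for $t=n/50$. On $[-1,1]$
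let
\[
\zeta(x)=(1+\tau x)^n-e^{tx}-(n\tau-t)x,\qquad
\zeta'(x)=n\tau\big((1+\tau x)^{n-1}-1\big)-t\big(e^{tx}-1\big).
\]
For $x\ge0$ we have $(n-1)\log(1+\tau x)\ge nx/42\ge tx$. For $x\le0$ we have
$(n-1)\log(1+\tau x)\le nx/40\le tx$. Since $n\tau\ge t$, it follows that
$\zeta'\ge0$ on $[0,1]$ and $\zeta'\le0$ on $[-1,0]$. Thus
$\zeta\ge\zeta(0)=0$. Substitute $x=\ip{g}{g'}$, integrate, and use
$\iint\ip{g}{g'}\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:cert}}

Note that $\psi>0$ and $\psi(x)\psi(-x)=1+x^4/4\ge1$. Conditionally on $\bar v$,
for $i>n$,
\[
\E\,\psi(\pm\tau\ip{\bar v}{X_i})\le
\exp\big(\pm\tau\ip{\bar v}{f}+\tau^2\|\bar v\|^2/2\big).
\]
Hence
\[
\E[T\mid\bar v]\le e^{n\tau\ip{\bar v}{f}},\qquad
\E[1/T\mid\bar v]\le e^{-n\tau(\ip{\bar v}{f}-\tau\|\bar v\|^2)} .
\]
The first bound and Markov's inequality give the first claim.

Write $\gamma=\gamma_{n,\nu}(f)$. Since $\tau\le1/5$, the second bound and
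Theorem~\ref{thm:main} give $\E[1/T]\le e^{-\gamma}$, so
$\Prob[T<1/\delta]\le e^{-\gamma}/\delta$. Theorem~\ref{thm:main} also gives
$\Prob[\ip{\bar v}{f}\le0]\le e^{-\gamma}$. A union bound proves the second
claim. \qed

\section{Proofs of the optimality results}

Let $P_f^m$ be the law of $m$ samples from $\cQ_f$, and let $P_\nu^m$ be its
mixture over $f\sim\nu$. The likelihood ratio of $P_f^m$ to $P_0^m$ is
$\prod_i(1+r_if(s_i,a_i))$. So $L_\nu=dP_\nu^m/dP_0^m$ satisfies
\begin{equation}\label{eq:second}
\E_{P_0^m}L_\nu^2=\iint(1+\ip{g}{g'})^m\le
\min\Big\{\iint e^{m\ip{g}{g'}},\ \iint k^{20m}\Big\}.
\end{equation}
Here we used $0\le1+x\le\min\{e^x,(1+x/20)^{20}\}$ for $x\ge-1$.

\subsection{Proof of Theorem~\ref{thm:safe}}\label{app:safe}

Write $N=N(\cF,\delta)$.

\paragraph{Upper bound.}
Assume $N<\infty$. By continuity $\Gamma_N\ge\log(1/\delta)$, and $\Gamma_t\le t$
gives $N>2$. Take $n=\lceil300N\rceil$ and the prior of Lemma~\ref{lem:prior}.
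By~\eqref{eq:super}, $\gamma_{n,\nu}(f)\ge3\log(1/\delta)$ for all $f\in\cF$.
Proposition~\ref{prop:cert} shows that certified PAIR is $\delta$-safe, and that
for $f\in\cF$ it fails to improve with probability at most
$2\delta^2\le\delta$. It uses $2n\le601N$ samples.

\paragraph{Lower bound.}
Let $\hpi$ be a $\delta$-safe rule that improves on $\cF$ from $n$ samples, and
put $w=w_{\hpi}$. Probabilities below include the rule's own randomness.

Fix $h\in\cB$. Safety on $\cQ_{\epsilon h}$ gives
$P^n_{\epsilon h}[\ip{w}{h}<0]\le\delta$ for $\epsilon\in(0,1]$. Letting
$\epsilon\to0$ yields $P_0^n[\ip{w}{h}<0]\le\delta$. Now draw $h$ uniformly from
$\cB$, which is a symmetric convex body in $\cH$. For each $w\ne0$, the event
$\ip{w}{h}<0$ has probability $1/2$. Hence $P_0^n[w\ne0]\le2\delta$.

A strict improvement requires $w\ne0$. For any $\nu\in\Delta(\cF)$,
Cauchy--Schwarz and~\eqref{eq:second} therefore give
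\[
(1-\delta)^2\le P_\nu^n[w\ne0]^2\le2\delta\iint e^{n\ip{g}{g'}} .
\]
For $\delta\le1/10$ we have $(1-\delta)^2/(2\delta)\ge\delta^{-1/2}$. So
$\Gamma_n\ge\frac12\log(1/\delta)$, and~\eqref{eq:super} gives $N\le2n$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}

\paragraph{Part (a).}
We have
$J_\lambda(\pi_{\bar v/(5\lambda)})=\frac1{5\lambda}(\ip{\bar v}{f}-\frac15\|\bar v\|^2)$.
By Theorem~\ref{thm:main} and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\E\big[\ip{\bar v}{f}-\tfrac15\|\bar v\|^2\big]\ge20\,\gamma_{n,\nu}(f)/n .
\end{equation}

\paragraph{Part (b).}
Fix an $n$-sample rule and let $h(f)=\lambda n\,\E_{\cQ_f}J_\lambda(\hpi)$. This
is a polynomial in $f$, and $h(f)\ge\lambda nG_{\hpi}(f)$. We find $\nu$ with
$h\le\gamma_{40n,\nu}$ in three steps.

\emph{Step 1: gain requires information.} Draw $f$ from any
$\nu'\in\Delta(\cB)$, and let $m_j$ be its posterior mean after $j$ samples from
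$\cQ_f$. With $w=w_{\hpi}$,
\[
\E_{\nu'}h=\lambda n\,\E\big[\ip{w}{m_n}-\lambda\|w\|^2\big]
\le\tfrac n4\,\E\|m_n\|^2 .
\]
Given the first $j$ samples, the next pair $(s,a)$ has law $\mu$, and its $\pm1$
reward has mean $m_j(s,a)$. The chain rule and Pinsker's inequality give
\begin{equation}\label{eq:info}
\KL(P_{\nu'}^{2n}\,\|\,P_0^{2n})\ge\frac12\sum_{j=0}^{2n-1}\E\|m_j\|^2
\ge\frac n2\,\E\|m_n\|^2\ge2\,\E_{\nu'}h .
\end{equation}
The middle step holds because $(m_j)$ is a martingale.

\emph{Step 2: tilting the prior.} Take any $\nu\in\Delta(\cB)$ and let
$d\nu'\propto e^h\,d\nu$. We omit the superscript $2n$. The Donsker--Varadhan
and data processing inequalities give
\begin{align*}
\KL(P_{\nu'}\|P_0)&=\KL(P_{\nu'}\|P_\nu)+\E_{P_{\nu'}}\log L_\nu\\
&\le2\,\KL(P_{\nu'}\|P_\nu)+\log\E_{P_\nu}L_\nu
\ \le\ 2\,\KL(\nu'\|\nu)+\log\E_{P_0}L_\nu^2 .
\end{align*}
Here $\KL(\nu'\|\nu)=\E_{\nu'}h-\log\int e^h$. Put $K=k^{40n}$. Combining the
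last display with~\eqref{eq:info} and~\eqref{eq:second}, we get
\begin{equation}\label{eq:allpriors}
\Big(\int e^h\Big)^2\le\iint K\qquad\text{for every }\nu\in\Delta(\cB).
\end{equation}

\emph{Step 3: the extremal prior.} By weak compactness, some $\nu$ minimizes
$\iint K/(\int e^h)^2$. Moving a small amount of mass to $f$ cannot lower this
ratio, so
\[
\frac{\int K(f,g)}{\iint K}\ge\frac{e^{h(f)}}{\int e^h}\qquad\text{for all }f\in\cB .
\]
Multiply by $(\iint K)^{1/2}$ and apply~\eqref{eq:allpriors}. The result is
$\gamma_{40n,\nu}(f)\ge h(f)$.

\paragraph{Part (c).}
The lower bound follows from (a) and Lemma~\ref{lem:prior}. For the upper bound,
let $\nu'\in\Delta(\cF)$ attain $\Gamma_{2n}(\cF)$. Jensen's inequality
and~\eqref{eq:second} give $\KL(P_{\nu'}^{2n}\|P_0^{2n})\le\Gamma_{2n}(\cF)$. Now
apply~\eqref{eq:info}. \qed

\paragraph{Proof of \eqref{eq:unreg}.}
The lower bound follows from~\eqref{eq:jensen} and Lemma~\ref{lem:prior}, using
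the rule $\pi_{\bar v}$. For the upper bound, take the prior $\nu'$ from part
(c). By~\eqref{eq:info}, $\E\|m_n\|^2\le2\Gamma_{2n}/n$. Every policy has
$\|w\|^2\le1/\mu_0$, and Cauchy--Schwarz bounds $\E\ip{w}{m_n}$ as claimed. \qed

\section{Separation from norm-ball pessimism}\label{app:sep}

Let $\mathcal S=\{1,\dots,d\}$ and $\mathcal A=\{\pm1\}$, with $\rho$ and $\pib$
uniform. Use the features $\phi(s,a)=a\,e_s$. The mean reward $a\theta_s$ is its
own advantage function, and the value $V_\theta(\pib)$ is $0$ for every
$\theta$. Let $\cF$ correspond to $\theta\in\{\pm\varepsilon\}^d$.

Let $n_s$ count the visits to state $s$. The least squares estimate
$\widehat\theta_s$ is the average of $a_ir_i$ over those visits, and we set it
to $0$ if $n_s=0$. A \emph{norm-ball rule} has the form
\[
\hpi\in\arg\max_\pi\inf_{\theta\in\Theta}V_\theta(\pi),\qquad
\Theta=\{\theta\in\R^d:\|\theta-\widehat\theta\|_\diamond\le\beta\}.
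\]
The seminorm $\|\cdot\|_\diamond$ and the radius $\beta>0$ may depend on the
covariates $(s_i,a_i)_{i\le n}$, but not on the rewards. The rule is
\emph{valid} if, given the covariates, $\Theta$ contains the true parameter with
probability at least $9/10$ on every linear instance. The maximum runs over all
randomized policies. These include $\pib$, so a valid rule is $1/10$-safe.

\begin{theorem}[Formal version of Theorem~\ref{thm:sep}]
Let $d\ge10$ and $0<\varepsilon\le1/(20\sqrt{\log d})$.
\begin{enumerate}
\item $2\sqrt d/\varepsilon^2\le N(\cF,1/10)\le\sqrt{10d}/\varepsilon^2$.
\item If $1\le n\le d/(800\varepsilon^2)$, then every valid norm-ball rule
returns $\pib$ with probability at least $4/5$ on some instance with $f\in\cF$.
\end{enumerate}
\end{theorem}

\paragraph{Computing the overlap exponent.}
The map $\nu\mapsto\iint e^{t\ip{g}{g'}}$ is convex, because its kernel is
positive semidefinite. It is also invariant under sign flips of the coordinates.
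So the uniform prior minimizes it, and
\[
\Gamma_t(\cF)=d\log\cosh(t\varepsilon^2/d).
\]
Part 1 follows from $x^2/4\le\log\cosh x\le x^2/2$ on $[0,1]$ and
$2<\log10<5/2$.

\paragraph{A valid ball must be wide.}
We use the Khinchin--Kahane inequality~\cite{latala}: every Rademacher sum $\xi$
of fixed vectors satisfies
$\E\|\xi\|_\diamond^2\le2(\E\|\xi\|_\diamond)^2$, for any seminorm.

Condition on the covariates. Under $\cQ_0$, the estimate $\widehat\theta$ is a
Rademacher sum, which we call $\xi$. Validity gives
$\Prob[\|\xi\|_\diamond>\beta]\le1/10$. By Cauchy--Schwarz,
\[
\E\|\xi\|_\diamond\le\beta+\sqrt{1/5}\;\E\|\xi\|_\diamond,
\qquad\text{so}\qquad\E\|\xi\|_\diamond\le2\beta .
\]
The coordinates of $\xi$ are independent and symmetric. Hence $\xi$ has the law
of $\sum_s\sigma_s|\xi_s|e_s$, with independent uniform signs $\sigma_s$. The
same inequality in dimension one gives $\E|\xi_s|\ge(2n_{\max})^{-1/2}$ for every
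visited state, where $n_{\max}=\max_sn_s$.

The function $c\mapsto\E\|\sum_s\sigma_sc_se_s\|_\diamond$ is convex and even in
each coordinate, and hence nondecreasing in each $|c_s|$. Jensen's inequality
now yields
\begin{equation}\label{eq:wide}
\E\Big\|\sum_{s:\,n_s>0}\sigma_se_s\Big\|_\diamond\le2\beta\sqrt{2n_{\max}} .
\end{equation}

\paragraph{A wide ball contains the origin.}
Draw $\theta=\varepsilon\sigma$ uniformly, and let the rewards be deterministic,
$r_i=a_i\theta_{s_i}$. Then
$\widehat\theta=\varepsilon\sum_{s:n_s>0}\sigma_se_s$. Moreover,
\[
\E n_{\max}\le\log\sum_s\E e^{n_s}\le\log d+2n/d .
\]
Apply Markov's inequality to~\eqref{eq:wide} and average over the covariates:
\[
\Prob\big[\|\widehat\theta\|_\diamond\ge\beta\big]
\le2\varepsilon\sqrt{2(\log d+2n/d)}\le\tfrac15 .
\]
This bound holds on average over $\theta$, and so it holds for some fixed
$\theta$.

When $\|\widehat\theta\|_\diamond<\beta$, the set $\Theta$ contains a
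neighborhood of $0$. For $\pi\ne\pib$, the map $\theta\mapsto V_\theta(\pi)$ is a
nonzero linear function, so its infimum over $\Theta$ is negative. Thus $\pib$
is the unique maximizer, which proves part 2. \qed

\section{Other observation models}

\subsection{Proof of Corollary~\ref{cor:mdp}}\label{app:mdp}

Let $f=(f_h)$ be the advantage function of $\pib$, and let $R$ be the total
reward of a trajectory. Define $X\in\cH$ by
$\ip{g}{X}=R\sum_hg_h(s_h,a_h)$.

The variable $g_h(s_h,a_h)$ has mean zero given the history up to $s_h$. So it
is uncorrelated with the earlier rewards and with every function of $s_h$, which
gives $\E[R\,g_h]=\E[f_hg_h]$. The terms $g_h$ are also orthogonal to each
other, so $\E\ip{g}{X}^2\le\E(\sum_hg_h)^2=\|g\|^2$. Hence $X$ is a probe of $f$.

Compute $\bar v$ and $T$ as in Section~\ref{sec:rule}, and put
$\alpha=1/\max\{1,\|\bar v\|_\infty\}$. If $T<1/\delta$, return $\pib$. Otherwise
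return the following mixture: draw $h$ uniformly, play $(1+\alpha\bar v_h)\pib$
at step $h$, and play $\pib$ at all other steps. Its improvement is exactly
$\alpha\ip{\bar v}{f}/H$, which has the sign of $\ip{\bar v}{f}$. The upper bound
argument of Appendix~\ref{app:safe} now applies without change. \qed

\subsection{Proof of Theorem~\ref{thm:testing}}\label{app:testing}

\paragraph{Lower bounds.}
The mixture likelihood ratio has second moment $\iint e^{t\ip{g}{g'}}$ in (a),
and $\iint(1+\ip{g}{g'})^n\le\iint e^{n\ip{g}{g'}}$ in (b). Let $\Gamma$ denote
$\Gamma_t(\cF)$ or $\Gamma_n(\cF)$ accordingly. By Cauchy--Schwarz, a test with
errors $\alpha_1$ and $\alpha_2$ satisfies
$(1-\alpha_2)^2\le\alpha_1e^{\Gamma}$. So either $\alpha_2\ge1/2$ or
$\alpha_1\ge e^{-\Gamma}/4$.

\paragraph{A test from probes.}
Suppose we observe $n\ge2$ i.i.d.\ probes, of $0$ under the null and of some
element of a closed set $\cF'$ under the alternative. Take the prior of
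Lemma~\ref{lem:prior} for $\cF'$, put $\gamma=\frac12\Gamma_{n/50}(\cF')$, and
reject when $Z_n/Z_0\ge e^\gamma$. Under the null, Lemma~\ref{lem:forward} gives
$\E[Z_n/Z_0]\le1$. Under the alternative, Lemmas~\ref{lem:inverse}
and~\ref{lem:prior} give $\E[Z_0/Z_n]\le e^{-2\gamma}$. By Markov's inequality,
each error is at most $e^{-\gamma}$. It remains to construct the probes.

\paragraph{Part (a).}
Choose an integer $n\ge\max\{2,\ t\max_{\theta\in\cF}\|\theta\|^2\}$. Draw
independent $G_1,\dots,G_n\sim\mathcal N(0,nI_d/t)$, with average $\bar G$. The
vectors $Y_i=Y+G_i-\bar G$ are i.i.d.\ $\mathcal N(\theta,nI_d/t)$. Put
$X_i=\sqrt{t/(2n)}\,Y_i$. Then
\[
\E\ip{g}{X_i}^2\le\Big(\frac12+\frac{t\|\theta\|^2}{2n}\Big)\|g\|^2\le\|g\|^2 .
\]
So the $X_i$ are probes, with $\cF'=\sqrt{t/(2n)}\,\cF$ and
$\Gamma_{n/50}(\cF')=\Gamma_{t/100}(\cF)$.

\paragraph{Part (b).}
Let $\cH$ be the mean-zero subspace of $L_2(P_0)$. Given the sample $x_i$, define
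$X_i$ by $\ip{g}{X_i}=g(x_i)/\sqrt B$. Under any $P\le BP_0$, including $P_0$,
this is a probe of $(P/P_0-1)/\sqrt B$. So $\cF'=\cF/\sqrt B$ and
$\Gamma_{n/50}(\cF')=\Gamma_{n/(50B)}(\cF)$. \qed

\end{document}
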